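# Polynomial proximity bounds for nearly totally unimodular integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integral matrix with $n$ columns whose subdeterminants are at most $\Delta$ in absolute value. Cook, Gerards, Schrijver and Tardos bounded the distance between optimal solutions of $\max\{wx: Ax\le b,\ x\text{ integral}\}$ and of its linear relaxation by $n\Delta$. Suppose that $b$ is integral and that $A$ becomes totally unimodular when $k\ge1$ rows and $\ell$ columns are deleted. We show that the factor $n$ can then be replaced by
$$O\big(k\Delta\min\{k,\Delta\}\,(k\Delta+\ell)\log^4(2k\Delta)\big),$$
whatever the size of $A$. The earlier dimension-free bound for this class, due to Aprile et al., is exponential in $k$ and is stated for $\ell=0$. For the same matrices we obtain corresponding bounds on integrality gaps, on the effect of changing an integral right-hand side, and on test sets.

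*Key words:* Integer programming, proximity, subdeterminants, total unimodularity, sunflowers.

## 1. Introduction

How far apart can the optimal solutions of an integer program $\max\{wx: Ax\le b,\ x\text{ integral}\}$ and of its linear relaxation lie? Cook, Gerards, Schrijver and Tardos [8] proved the bound $n\Delta$ in the $l_\infty$-norm, where $n$ is the number of variables and $\Delta$ bounds the subdeterminants of $A$. For integral $b$ and an optimal vertex, Celaya, Kuhlmann, Paat and Weismantel [7] lowered the factor $n$ to $(4n+2)/9$. Whether it can be removed for integral $b$ is open; see [3, 13].

If $A$ is totally unimodular and $b$ is integral, the dimension plays no role [12]. One may therefore hope for a bound that depends only on the part of $A$ that spoils total unimodularity. Say that $A$ has *type $(k,\ell)$* if deleting at most $k$ rows and at most $\ell$ columns leaves a totally unimodular matrix. For type $(0,\ell)$, a bound of order $\ell\Delta$ follows from work of Paat, Weismantel and Weltge [17]. Rows have been harder to handle. Aprile et al. [3] extended the Steinitz argument of Eisenbrand and Weismantel [9] to type $(k,0)$, obtaining a bound that is independent of $n$ but exponential in $k$. Lee, Paat, Stallknecht and Xu [15] proved a bound polynomial in $k$ and $\Delta$ for systems of $k$ equations together with bounds on the variables.

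Here we prove a polynomial bound for an arbitrary totally unimodular part, with extra rows and extra columns present together. For $k\ge1$ put
$$H=H(k,\ell,\Delta)=c_1\,k\Delta\min\{k,\Delta\}\,(k\Delta+\ell)\log^4(2k\Delta),\tag{1}$$
where $c_1\ge1$ is an absolute constant, fixed in Section 3. Our main result (Theorem 1) is that, for matrices of type $(k,\ell)$ and integral $b$, the theorem of [8] holds with $H$ in place of $n$. Thus for $\ell\le k\Delta$ the distance is at most $\min\{k^3\Delta^3,k^2\Delta^4\}$, up to constant and logarithmic factors. For optimal vertices the same replacement is possible in every norm (Theorem 3). Corollaries 4–6 treat the integrality gap, changes of the right-hand side, and test sets. These results improve the bounds of [8] when $H<n$. They do not settle the question for arbitrary matrices.

Throughout, $\Delta\ge1$ is an integer and logarithms are to base 2. An integral matrix is *totally $\Delta$-modular* if all its subdeterminants are at most $\Delta$ in absolute value. Changing the signs of columns and appending unit columns preserve both this property and the type. Floors, ceilings and inequalities between vectors are taken componentwise.

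A *circuit* of a matrix is a nonzero kernel vector of minimal support, scaled to have coprime integer entries. A vector $c$ *conforms* to $x$ if $c_ix_i>0$ whenever $c_i\ne0$. We use two standard facts (see [18] for background). Every kernel vector is a nonnegative combination of circuits conforming to it. Circuits of a totally $\Delta$-modular matrix have entries at most $\Delta$ in absolute value.

We write $\mathcal C(A)$ for the set of vectors $c$ such that $(c,Ac)$ is a circuit of $(A\mid -I)$. This set contains the unit vectors. Finally, $\hat A$ denotes the matrix $\binom IA$.

## 2. Proximity without the dimension

In this section $A$ is a totally $\Delta$-modular $m\times n$ matrix of type $(k,\ell)$, with $k\ge1$, and $H$ is given by (1).

**Theorem 1.** *Let $b$ be integral. Suppose that $Ax\le b$ has an integral solution and that $\max\{wx:Ax\le b\}$ is finite. Then:*

(i) *every optimal solution $\bar x$ of the linear program satisfies $\|\bar x-z\|_\infty\le H\Delta$ for some optimal solution $z$ of the integer program;*

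(ii) *every optimal solution $\bar z$ of the integer program satisfies $\|x-\bar z\|_\infty\le H\Delta$ for some optimal solution $x$ of the linear program.*

As in [8], we move from the integral solution towards the fractional one. Since $b$ is integral, the move may overshoot as far as the next integer. Say that $g\in\mathbb Z^n$ *fits* $u\in\mathbb R^n$ if every row $a$ of $\hat A$ satisfies
$$(ag)(au)\ge0\qquad\text{and}\qquad |ag|\le\lceil |au|\rceil .$$
The next theorem supplies such moves. It is proved in Section 3.

**Theorem 2.** *Let $\phi$ be a row vector with $|\phi c|\le1$ for all $c\in\mathcal C(A)$. If $\phi u\ge H$, then some integral vector $g\ne u$ with $\phi g>0$ fits $u$.*

**Proof of Theorem 1.** Let $x$ be optimal for the linear program, let $z$ be optimal for the integer program, and let $g$ fit $x-z$. We claim that
$$z+g\text{ is optimal for the integer program, and }wg=0.\tag{2}$$
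Consider an inequality $ax\le\beta$ of the system. If $ag\le0$, then $z+g$ satisfies it. If $ag>0$, then $a(x-z)>0$, and
$$a(z+g)\le az+\lceil a(x-z)\rceil=\lceil ax\rceil\le\beta .$$
So $z+g$ is feasible, and hence $wg\le0$. By duality, $w$ is a nonnegative combination of rows that are tight at $x$. Such rows have $a(x-z)\ge0$, and therefore $ag\ge0$. Thus $wg\ge0$, which proves (2).

If $|x_i-z_i|>H\Delta$ for some $i$, then Theorem 2 with $\phi=\pm e_i/\Delta$ gives a vector $g$ that fits $x-z$ and has $g_i\neq0$.

For (i), choose an integer optimum $z$ minimizing $\sum_a\lceil|a(\bar x-z)|\rceil$, where $a$ runs over the rows of $\hat A$. Suppose that $|\bar x_i-z_i|>H\Delta$, and take $g$ as above. For a row $a$, put $\alpha=|a(\bar x-z)|$. Replacing $z$ by $z+g$ changes the term $\lceil\alpha\rceil$ to $\lceil\alpha\rceil-|ag|$ if $|ag|\le\alpha$. Otherwise $|ag|=\lceil\alpha\rceil>\alpha$, and the term becomes $1$. So no term increases. The term of the row $e_i$ decreases, since there $\alpha>1$ and $|ag|\ge1$. By (2), this contradicts the choice of $z$.

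For (ii), choose a linear programming optimum $x$ minimizing $\|\hat A(x-\bar z)\|_1$. Suppose that a nonzero $g$ fits $x-\bar z$. For small $\varepsilon>0$, each entry of $\hat A(x-\varepsilon g)$ lies between the corresponding entries of $\hat Ax$ and $\hat A\bar z$. So $x-\varepsilon g$ is feasible, and it is optimal by (2). It also has a smaller value of $\|\hat A(\cdot-\bar z)\|_1$, a contradiction. Hence no nonzero vector fits $x-\bar z$, and $\|x-\bar z\|_\infty\le H\Delta$. □

The closest earlier result is [3, Theorem 4], which treats $\ell=0$ and gives a bound of the form $(k\Delta)^{O(k)}$. In [3] the variables of the deleted columns are enumerated, using the bound $n\Delta$.

Given a norm on $\mathbb R^n$, let $\gamma=\max\{\|c\|:c\in\mathcal C(A)\}$. The argument of [8] bounds the distance in this norm by $n\gamma$. Again $n$ can be replaced by $H$.

**Theorem 3.** *Under the hypotheses of Theorem 1, assertion* (ii) *holds in any norm with the bound $H\gamma$. So does assertion* (i), *provided that $\bar x$ is a vertex of $\{x:Ax\le b\}$.*

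**Proof.** If $\|u\|>H\gamma$, choose $\phi$ of dual norm $1/\gamma$ with $\phi u=\|u\|/\gamma$. By Theorem 2, some nonzero vector fits $u$. The proof of Theorem 1(ii) therefore applies unchanged.

For (i), let $A'x\le b'$ be the inequalities tight at $\bar x$. Choose an integer optimum $z$ minimizing the integer $\|b'-A'z\|_1$. If a nonzero $g$ fits $\bar x-z$, then $A'g\ge0$, and $A'g\ne0$ because $A'$ has rank $n$. By (2), $z+g$ would be a better choice than $z$. Hence $\|\bar x-z\|\le H\gamma$. □

A system of $k$ equations with bounds on the variables has type $(2k,0)$, and there $\gamma\le(k+1)\Delta$ in the $l_1$-norm. So Theorem 3 extends the polynomial $l_1$-bound of [15], with larger exponents, from boxes to arbitrary totally unimodular systems.

The next three statements are the counterparts of Corollary 2, Theorem 5 and Theorem 6 of [8].

**Corollary 4.** *Under the hypotheses of Theorem 1, the optimal values of the linear and integer programs differ by at most*
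$$H\max\{|wc|:c\in\mathcal C(A)\}\le H\Delta\|w\|_1 .$$

**Proof.** We may assume $w\ne0$. Let $x$ and $z$ be optimal for the two programs, and suppose that $w(x-z)$ exceeds the bound. Theorem 2 with $\phi=w/\max_c|wc|$ gives a vector $g$ that fits $x-z$ and has $wg>0$. This contradicts (2). □

**Corollary 5.** *Suppose that $b$ and $b'$ both satisfy the hypotheses of Theorem 1. For every integer optimum $z$ for $b$ there is an integer optimum $z'$ for $b'$ with*
$$\|z-z'\|_\infty\le\Delta\,(2H+\|b-b'\|_1).$$

**Proof.** By Theorem 1(ii), some linear programming optimum $x$ for $b$ lies within $H\Delta$ of $z$. Let $x'$ be a linear programming optimum for $b'$, and put $s=b-Ax$ and $s'=b'-Ax'$. Write $(x'-x,\,s'-s,\,b'-b)$ as a nonnegative combination of conforming circuits of $(A\mid I\mid -I)$. Let $(f,\sigma,0)$ be the sum of the terms whose last block is zero. The coefficients of the other terms sum to at most $\|b-b'\|_1$, so
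$$\|x'-f-x\|_\infty\le\Delta\|b-b'\|_1.$$
Both $s+\sigma$ and $s'-\sigma$ lie componentwise between $s$ and $s'$. Hence $x+f$ is feasible for $b$ and $x'-f$ is feasible for $b'$. The first fact gives $wf\le0$, so $x'-f$ is optimal for $b'$. Now apply Theorem 1(i) to $x'-f$. □

**Corollary 6.** *Let $b$ be arbitrary, and let $z$ be an integral solution of $Ax\le b$ that is not optimal for the integer program. Then, in any norm, there is an integral solution $z'$ with $wz'>wz$ and $\|z'-z\|\le H\gamma$.*

**Proof.** Among the integral solutions with $wz'>wz$, choose one minimizing $\|\hat A(z'-z)\|_1$, and put $u=z'-z$. If $\|u\|>H\gamma$, then Theorem 2, applied as in the proof of Theorem 3, gives $g\notin\{0,u\}$ fitting $u$. As $u$ is integral, $\hat Ag$ lies componentwise between $0$ and $\hat Au$. So $z+g$ and $z+(u-g)$ are both feasible, and both are closer to $z$ than $z'$ is in the chosen measure. One of them has a larger objective value than $z$, a contradiction. □

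**Remarks.** (1) The integrality of $b$ is needed in Theorem 1. A standard example is to maximize $\sum x_i$ subject to $x_1\le\beta$ and $x_{i+1}-x_i\le\beta$ for $i<n$, where $0<\beta<1$. The matrix is totally unimodular, but the two optima are at distance $n\beta$.

(2) The theorem of [3] has a weaker hypothesis than ours: it only requires the extra rows to be bounded on the circuits of the totally unimodular part. Under that hypothesis exponential growth in $k$ is unavoidable. To see this, maximize $\sum x_i$ subject to $2x_1\le1$ and $x_{i+1}\le2x_i$ for $i<k$. The two optima are at distance $2^{k-2}$.

(3) For fixed $k$ and $\ell$, the bound in Theorem 1 is $\Delta^{3+o(1)}$. A single equation can force distance $\Delta-1$ [1]. We do not know the correct exponent.

## 3. Integral vectors in the kernel

We prove Theorem 2 in equality form. Let $M$ be a totally $\Delta$-modular matrix of type $(k,\ell)$, with $k\ge1$. Split its rows into a matrix $D$ with at most $k$ rows and a matrix $M_0$, and fix a set $C$ of at most $\ell$ columns, so that $M_0$ is totally unimodular outside $C$. Fix also a row vector $\psi$ such that
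$$|\psi c|\le1\quad\text{whenever }(c,Mc)\text{ is a circuit of }(M\mid -I).\tag{3}$$
In particular, $|\psi c|\le1$ for every circuit $c$ of $M$.

Given $v\ge0$ in $\ker M$ with $\psi v$ large, we seek an integral kernel vector between $0$ and $\lceil v\rceil$. We first divide the capacity $\lceil v\rceil$ into many integral parts, each containing a fractional kernel vector (Lemmas 7–11). Each of these vectors is an average of a few integral vectors that violate only the equations $Dx=0$ (Lemma 12). A sunflower then lets us choose at most one integral vector from each part so that the violations cancel.

The first lemma is a standard error bound.

**Lemma 7.** *For every $u\ge0$ there is $y\in\ker M$ with $0\le y\le u$ and $|\psi(u-y)|\le\|Mu\|_1$.*

**Proof.** Write $(u,Mu)=\sum\lambda_i(c^i,Mc^i)$ with $\lambda_i\ge0$ and conforming circuits of $(M\mid -I)$. Let $y$ be the sum of the terms $\lambda_ic^i$ with $Mc^i=0$. The other coefficients sum to at most $\sum\lambda_i\|Mc^i\|_1=\|Mu\|_1$. Now use (3). □

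The second lemma is the argument of Paat, Weismantel and Weltge [17]. It uses Olson's theorem [16]: for a prime $p$, every sequence of more than $\ell(p-1)$ elements of $(\mathbb Z/p\mathbb Z)^\ell$ has a nonempty subsequence with sum zero.

**Lemma 8.** *For every $v\ge0$ in $\ker M$ there is $y\in\ker M$ with $0\le y\le v$, $y_C$ integral, and $|\psi(v-y)|\le\ell$.*

**Proof.** Write $v=\sum\lambda_ic^i$ with $\lambda_i\ge0$ and nonnegative circuits $c^i$ of $M$. The vectors $\beta$ with $0\le\beta\le\lambda$ and $\sum\beta_ic^i_C$ integral form a nonempty compact set. Choose one maximizing $\sum\beta_i$.

Suppose that $\sum(\lambda_i-\beta_i)>\ell$. Then $\sum\lfloor p(\lambda_i-\beta_i)\rfloor>\ell(p-1)$ for a large prime $p$. Olson's theorem gives integers $0\le n_i\le p(\lambda_i-\beta_i)$, not all zero, with $\sum n_ic^i_C\equiv0\pmod p$. Adding $n_i/p$ to each $\beta_i$ contradicts maximality. So $\sum(\lambda_i-\beta_i)\le\ell$, and $y=\sum\beta_ic^i$ is as required. □

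Let $Y$ be the set of $y\in\ker M_0$ with $y_C$ integral. For $y\in Y$ define
$$Q(y)=\{x\in\ker M_0:\lfloor y\rfloor\le x\le\lceil y\rceil\},\qquad L(y)=\{x\in\ker M_0: x_i=0\text{ whenever }y_i\in\mathbb Z\},$$
and put $d(y)=\dim L(y)$. The coordinates in $C$ are fixed to integers on $Q(y)$, so this polytope has integral vertices by the Hoffman–Kruskal theorem [12]. It lies in $y+L(y)$, so $d(y)=0$ implies that $y$ is integral. Every $y'\in Q(y)$ belongs to $Y$ and satisfies $Q(y')\subseteq Q(y)$ and $L(y')\subseteq L(y)$. Moreover, for any subspace $U$,
$$L(y')\cap U=\{0\}\quad\text{if }y'\text{ is a vertex of }Q(y)\cap(y+U),\tag{4}$$
since a nonzero vector of $L(y')\cap U$ would let us move from $y'$ in both directions.

**Lemma 9.** *Let $y\in Y$ and $d=d(y)$. There is a matrix $G$, whose $d$ columns are a basis of $L(y)$, such that $G$ contains a $d\times d$ identity submatrix and $DG$ is totally $\Delta$-modular. Furthermore, every $x\in Q(y)$ satisfies*
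$$|\psi(x-y)|\le d\qquad\text{and}\qquad\|D(x-y)\|_\infty\le d\Delta .$$

**Proof.** Let $F$ be the set of nonintegral coordinates of $y$; it is disjoint from $C$. Choose a nonsingular submatrix $M_0[R,B]$ of maximum order with $B\subseteq F$. Its determinant is $\pm1$, and $J=F\setminus B$ has $d$ elements. Let $G$ have the identity matrix in the rows $J$, the matrix $-M_0[R,B]^{-1}M_0[R,J]$ in the rows $B$, and zeros elsewhere. Its columns are integral and form a basis of $L(y)$.

The matrix $DG$ is a Schur complement with respect to $M_0[R,B]$. Its minor on rows $R'$ and columns $J'$ is therefore $\pm\det M[R\cup R',B\cup J']$, so $DG$ is totally $\Delta$-modular.

Each column $g$ of $G$ is a circuit of $M_0$. Hence $(g,Mg)$ is a circuit of $(M\mid -I)$, and $|\psi g|\le1$. Finally, $x-y=G\xi$ with $\xi=(x-y)_J\in[-1,1]^d$, which gives both estimates. □

We now round to an integral vector with a small error in the rows of $D$. Moving within the span of the small singular vectors is a partial colouring device, used in this form by Larsen [14]. Put
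$$\eta=5k\Delta\log(4k),\qquad h=\ell+\eta .$$

**Lemma 10.** *For every $v\ge0$ in $\ker M$ there is an integral $z$ with*
$$0\le z\le\lceil v\rceil,\qquad|\psi(z-v)|\le h,\qquad\|Mz\|_1\le\eta .$$

**Proof.** We first show that for $y\in Y$ with $d=d(y)\ge1$ there is $y'\in Q(y)$ with
$$d(y')\le\lfloor d/2\rfloor\qquad\text{and}\qquad\|D(y'-y)\|_1\le5k\Delta .\tag{5}$$
Take $G$ from Lemma 9 and put $W=DG$. Let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $W^{\mathsf T}W$, and let $j=\lfloor d/2\rfloor+1$. By the Cauchy–Binet formula, their $j$th elementary symmetric function is the sum of the squared $j\times j$ minors of $W$. Since $d<2j$,
$$\sigma_j^{2j}\le\binom kj\binom dj\Delta^2\le\Big(\frac{ek}{j}\Big)^j4^j\Delta^2,$$
and so $\sigma_j^2\le4ek\Delta^2/j$.

Let $E$ be the span of orthonormal eigenvectors for $\sigma_j^2,\dots,\sigma_d^2$. It has dimension $\lceil d/2\rceil$. Let $y'$ be a vertex of $Q(y)\cap(y+GE)$. By (4), $d(y')\le\lfloor d/2\rfloor$. Also $y'-y=G\xi$ with $\xi\in E\cap[-1,1]^d$, so that $\|\xi\|_2^2\le2j$. Therefore
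$$\|D(y'-y)\|_1^2\le k\|W\xi\|_2^2\le k\,\sigma_j^2\cdot2j\le8e\,k^2\Delta^2<25k^2\Delta^2 .$$
This proves (5).

Now obtain $y$ from $v$ by Lemma 8. Let $y^0$ be a vertex of $\{x\in Q(y):Dx=0,\ \psi x=\psi y\}$. By (4), $d(y^0)\le k+1$. Starting at $y^0$, at most $1+\log(k+1)\le\log(4k)$ applications of (5) lead to an integral $z\in Q(y^0)$ with $\|Mz\|_1=\|Dz\|_1\le\eta$. We have $0\le z\le\lceil y\rceil\le\lceil v\rceil$. By Lemmas 8 and 9, $|\psi(z-v)|\le\ell+k+1\le h$. □

The next lemma sets aside integral capacity for one fractional kernel vector, at a cost independent of the size of $M$.

**Lemma 11.** *Let $v\ge0$ lie in $\ker M$, with $\psi v\ge7h$. Then there are nonnegative $y,v'\in\ker M$ such that $y_C$ is integral and*
$$\lceil y\rceil+\lceil v'\rceil\le\lceil v\rceil,\qquad\psi y>0,\qquad\psi v'\ge\psi v-7h .$$

**Proof.** Obtain $z$ from $v$ by Lemma 10. Lemma 7 gives $u\in\ker M$ with $0\le u\le z$ and $\psi u\ge\psi v-2h$. Scale $u$ down so that $\psi u=3h$. Lemma 10, applied to $u$, gives an integral $z'$ with
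$$0\le z'\le\lceil u\rceil\le z,\qquad2h\le\psi z'\le4h,\qquad\|Mz'\|_1\le\eta .$$
Apply Lemma 7 to $z'$, and Lemma 8 to the result. This yields $y\in\ker M$ with $0\le y\le z'$, $y_C$ integral, and $\psi y\ge2h-\eta-\ell>0$.

Next, $\psi(z-z')\ge\psi v-5h$ and $\|M(z-z')\|_1\le2\eta$. So Lemma 7 yields $v'\in\ker M$ with $0\le v'\le z-z'$ and $\psi v'\ge\psi v-7h$. Since $z'$ and $z-z'$ are integral, $\lceil y\rceil+\lceil v'\rceil\le z\le\lceil v\rceil$. □

The decomposition in the following proof is a known property of totally unimodular systems [4, 11]. We include the short argument.

**Lemma 12.** *Let $y\in\ker M$ have $y_C$ integral and $\psi y>0$. Then there are at most $k+1$ integral vectors $z^i\in Q(y)$, and positive integers $n_i$, such that*
$$\sum n_i\le\Delta,\qquad\sum n_iDz^i=0,\qquad\sum n_i\psi z^i>0,\qquad\|Dz^i\|_\infty\le k\Delta .$$

**Proof.** Let $y'$ be a vertex of $Q(y)\cap\ker D$ maximizing $\psi$. Then $\psi y'>0$, and $d(y')\le k$ by (4). This polytope is defined by $Mx=0$ and integral bounds. By Cramer's rule, $py'$ is integral for some integer $1\le p\le\Delta$. By Lemma 9, $\|Dx\|_\infty\le k\Delta$ on $Q(y')$.

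It therefore suffices to prove the following. If $x\in Y$ and $px$ is integral for a positive integer $p$, then $px$ is a sum of $p$ integral points of $Q(x)$, at most $d(x)+1$ of which are distinct.

We use induction on $d(x)$. The claim is clear if $x$ is integral. Otherwise take an integral $z\in Q(x)$. The number $p'=p\|x-z\|_\infty$ is an integer with $1\le p'<p$. The point $x'=z+(p/p')(x-z)$ lies in $Q(x)$. It is integral in a coordinate where $|x_i-z_i|$ is largest, so $x-z\in L(x)\setminus L(x')$ and $d(x')<d(x)$. Since
$$px=(p-p')z+p'x',$$
the vector $p'x'$ is integral, and the induction hypothesis applies to $x'$ and $p'$. □

A *sunflower with $r$ petals* is a family of $r$ distinct sets whose pairwise intersections all coincide. Its *petals* are the sets left after removing this common intersection. We use the following theorem of Bell, Chueluecha and Warnke [5], which refines that of Alweiss, Lovett, Wu and Zhang [2].

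*There is an absolute constant $c_0\ge1$ such that, for all $r,t\ge2$, every family of more than $(c_0r\log t)^t$ distinct $t$-element sets contains a sunflower with $r$ petals.*

The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [10]; see also [6].

**Theorem 13.** *If $v\ge0$ lies in $\ker M$ and $\psi v\ge H$, then there is an integral $g\in\ker M$ with $0\le g\le\lceil v\rceil$, $g\ne\lceil v\rceil$ and $\psi g>0$.*

**Proof.** We begin by fixing one list of weights that can express the multiplicities in every application of Lemma 12. Let $q=\min\{k+1,\Delta\}$, and let $2^\nu$ be the largest power of two not exceeding $\Delta/q$. Let $\mu_1,\dots,\mu_s$ consist of $2q$ copies of each of $1,2,\dots,2^\nu$, and put $r=\sum\mu_a$. Then
$$2\le s\le r\le4\Delta,\qquad s\le2q\log(2\Delta).$$

Consider at most $k+1$ positive integers $n_i$ with sum at most $\Delta$. There are at most $q$ of them. Write each as a multiple of $2^\nu$ plus distinct smaller powers of two. In total, $2^\nu$ is used at most $\Delta/2^\nu<2q$ times, and each smaller power at most $q$ times. So the $n_i$ are sums of the weights $\mu_a$ over disjoint sets of indices.

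Let $t\ge2$ be the least integer with $2^t>(2tk\Delta+1)^{ks}$, and put $K=\lceil2c_0rt\log t\rceil$. Since $s\le4\Delta$, we have $t=O(ks\log(2k\Delta))$ and $\log t=O(\log(2k\Delta))$. Hence
$$K=O\big(k\Delta\min\{k,\Delta\}\log^3(2k\Delta)\big),\qquad h=O\big((k\Delta+\ell)\log(2k\Delta)\big).$$
We fix the constant $c_1$ in (1) so that $H\ge7h(K+1)$.

Apply Lemma 11 a total of $K+1$ times, each time to the preceding remainder $v'$. We obtain nonnegative vectors $y^1,\dots,y^{K+1}\in\ker M$, integral on $C$, with
$$\psi y^j>0\qquad\text{and}\qquad\sum_{j=1}^{K+1}\lceil y^j\rceil\le\lceil v\rceil.\tag{6}$$
For each $j\le K$ apply Lemma 12 to $y^j$. Assign each resulting vector to the indices $a$ whose weights make up its multiplicity, and assign the zero vector to the unused indices. This gives integral vectors $z^{j,1},\dots,z^{j,s}\in\ker M_0$ with $0\le z^{j,a}\le\lceil y^j\rceil$ and $\|Dz^{j,a}\|_\infty\le k\Delta$, such that
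$$\sum_a\mu_aDz^{j,a}=0,\qquad\sum_a\mu_a\psi z^{j,a}>0.\tag{7}$$

Define the *signature* of a set $X\subseteq\{1,\dots,K\}$ to be the list
$$\Big(\sum_{j\in X}Dz^{j,a}\Big)_{a=1,\dots,s}.$$
The $t$-element sets have at most $(2tk\Delta+1)^{ks}<2^t$ different signatures. Their number is
$$\binom Kt\ge(K/t)^t\ge2^t(c_0r\log t)^t.$$
So more than $(c_0r\log t)^t$ of them share a signature, and these contain a sunflower with $r$ petals $P_1,\dots,P_r$. The petals are disjoint and nonempty. Signatures are additive, so the petals also share a signature.

Let $a(1),\dots,a(r)$ be a list in which each index $a$ occurs exactly $\mu_a$ times, and read its positions modulo $r$. For $\rho=1,\dots,r$ put
$$g^\rho=\sum_{i=1}^r\ \sum_{j\in P_i}z^{j,\,a(i+\rho)} .$$
Each $g^\rho$ is integral and lies in $\ker M_0$. By the equality of signatures and (7),
$$Dg^\rho=\sum_{i=1}^r\sum_{j\in P_1}Dz^{j,\,a(i+\rho)}=\sum_{j\in P_1}\sum_a\mu_aDz^{j,a}=0 .$$
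Each $j\le K$ contributes at most one term to $g^\rho$. So (6) gives $0\le g^\rho\le\lceil v\rceil-\lceil y^{K+1}\rceil$, and in particular $g^\rho\ne\lceil v\rceil$. Finally,
$$\sum_{\rho=1}^r\psi g^\rho=\sum_{j\in P_1\cup\dots\cup P_r}\ \sum_a\mu_a\psi z^{j,a}>0$$
by (7). Hence $\psi g^\rho>0$ for some $\rho$. □

**Proof of Theorem 2.** Choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that $v=S\hat Au\ge0$. Put
$$M=(A\mid -I)S,\qquad\psi=(\phi,0)S.$$
Then $M$ is totally $\Delta$-modular of type $(k,\ell)$, and we have $Mv=0$ and $\psi v=\phi u\ge H$.

To check (3), note that $(M\mid -I)$ equals $(A\mid -I\mid -I)$ up to the signs of columns. Let $(c,f,f')$ be a circuit of the latter matrix with $c\ne0$. By minimality it does not use both copies of any unit column. So $(c,f+f')$ is a circuit of $(A\mid -I)$, and $|\phi c|\le1$. If $c=0$, then $\phi c=0$. Thus (3) holds.

The vector provided by Theorem 13 has the form $S\hat Ag$ with $g\in\mathbb Z^n$ and $\phi g>0$. The inequalities $0\le S\hat Ag\le\lceil v\rceil$ say that $g$ fits $u$. If $g$ were equal to $u$, then $S\hat Ag=v=\lceil v\rceil$, which Theorem 13 excludes. □
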